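Claude

*Autonomous unpublished manuscript*

Numerical Analysis/Calculus of Variations

# Multiple-gradient descent without normalization: conjugate-gradient-type rates for convex criteria

*Descente à gradients multiples sans normalisation : des vitesses de type gradient conjugué pour des critères convexes*

## Abstract

Let $J_1,\dots,J_n$ be convex $C^1$ criteria on $\mathbb R^N$. We keep the line search of the multiple-gradient descent algorithm, but aim each step at the Gaussian centroid of the points that past gradients have not excluded. All criteria decrease along the path, the iterates do not depend on how the criteria are scaled, and the only parameters are a radius $R$ and the number of steps. Suppose that the gradients are bounded by $G$ within distance $2R$ of the starting point, and are $L$-Lipschitz along an unknown subspace of codimension $d$. Then, for $\varepsilon\le GR$,
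$$O\big((d+n)\log(16GR/\varepsilon)+n\sqrt{LR^2/\varepsilon}\,\big)$$
steps give a point that no point within distance $R$ of the start improves by more than $\varepsilon$ in every criterion. The same iteration thus converges linearly at a rate depending only on $N$, has the accelerated rate in every dimension, and beats that rate when the curvature is bounded by a matrix with decaying spectrum. For fixed $n$, $d\ge2$, $G\ge LR$, small $\varepsilon$ and large $N$, the bound is optimal among deterministic line-search methods.

## Résumé

Pour des critères convexes de classe $C^1$, on conserve la recherche linéaire de l'algorithme de descente à gradients multiples, en dirigeant chaque pas vers le barycentre gaussien des points non exclus par les gradients déjà calculés. L'itération ne dépend d'aucune normalisation. À nombre de critères fixé, son nombre de pas est majoré, à une constante près, par la somme de deux termes : celui d'une méthode de coupes dans les directions irrégulières, et celui d'une méthode accélérée dans les autres. Ces directions n'ont pas à être connues.

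## Version française abrégée

Soit $P_k$ le polyèdre (4), et $V^k$ son barycentre pour la mesure gaussienne de centre $Y^0$ et d'écart-type $2R/\sqrt K$. On avance de $Y^k$ vers $V^k$ tant que tous les critères décroissent. Au point d'arrêt, l'un des gradients définit une coupe passant par $V^k$, si bien que la mesure de $P_k$ décroît géométriquement. D'autre part, la monotonie des critères limite la longueur des lignes polygonales décrites par leurs gradients projetés, ce qui minore cette mesure tant que la précision voulue n'est pas atteinte.

**Théorème 0.1.** *Supposons les critères convexes, de classe $C^1$, et vérifiant* (1) *sur un sous-espace de codimension $d$. Après au plus $K$ pas, aucun point à distance au plus $R$ de $Y^0$ n'améliore chaque critère $J_i$ de plus de la quantité $\varepsilon_i$ donnée par* (6).

Le Corollaire 2.4 en tire trois bornes de complexité, et le Théorème 2.5 fournit des bornes inférieures.

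## 1. Introduction: smoothness along a subspace

Throughout, $J_1,\dots,J_n$ are convex $C^1$ functions of $Y\in\mathbb R^N$, and $(\cdot,\cdot)$ is the usual scalar product. A starting point $Y^0$ and a radius $R>0$ are given, and $B_r$ is the closed ball of center $Y^0$ and radius $r$.

Call $Y$ *$\varepsilon$-optimal* if no $Z\in B_R$ satisfies $J_i(Z)<J_i(Y)-\varepsilon$ for all $i$. If $Y$ dominates $Y^0$ and $B_R$ contains all such points, this is the usual condition $\sup_Z\min_i(J_i(Y)-J_i(Z))\le\varepsilon$ of approximate weak Pareto-optimality [19].

The multiple-gradient descent algorithm (MGDA) of Désidéri [5] has two ingredients. Its direction is the opposite of the shortest convex combination of the vectors $\nabla J_i/S_i$ (see also [7]). Its step lasts as long as all the criteria keep decreasing. The behavior of the iteration depends on the scales $S_i>0$, whose choice is left open in [5, Remark 3].

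For convex criteria with Lipschitz gradients, multiobjective steepest descent has error $O(1/K)$ after $K$ steps [8]. The rate $O(1/K^2)$ is reached in [19] without monotonicity, and in [16] with at least one criterion nonincreasing at each step. Scaling by smoothness constants is studied in [4], and a regularized Newton method has error $o(1/K^2)$ [20]. For a single quadratic criterion much more is true: the conjugate-gradient method disposes of $d$ large eigenvalues in $d$ additional steps, without knowing them [1].

We show that this last property extends, with a logarithmic factor, to general convex criteria. The method is a descent method and needs no scales at all. It adapts to the following kind of regularity, in which the tolerance $\delta$ is borrowed from [6,14].

**Definition 1.1** *(Smoothness along a subspace).* Let $E$ be a linear subspace of $\mathbb R^N$, and $L,\delta\ge0$. A criterion $J$ is *$(L,\delta)$-smooth along $E$* if
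$$J(Y+e)\le J(Y)+(\nabla J(Y),e)+\tfrac L2\|e\|^2+\delta\qquad(\forall Y\in\mathbb R^N,\ \forall e\in E).\tag{1}$$

Every criterion is $(0,0)$-smooth along $E=\{0\}$.

**Lemma 1.2.** *Let $J$ be convex and satisfy* (1)*, and let $\Pi$ be the orthogonal projection onto a subspace of $E$. For all $Y,Y'$,*
$$\|\Pi(\nabla J(Y')-\nabla J(Y))\|^2\le2L\big[J(Y)-J(Y')-(\nabla J(Y'),Y-Y')+\delta\big].\tag{2}$$
*In particular, if $J$ is nonincreasing along the segment from $Y$ to $Y'$,*
$$\|\Pi(\nabla J(Y')-\nabla J(Y))\|^2\le2L\big[J(Y)-J(Y')+\delta\big].\tag{3}$$

**Proof.** By convexity, $J(Y+e)\ge J(Y')+(\nabla J(Y'),Y+e-Y')$. Together with (1), this shows that $(\nabla J(Y')-\nabla J(Y),e)-\frac L2\|e\|^2$ is at most the bracket in (2). Maximizing over $e$ in the range of $\Pi$ gives (2). On a nonincreasing segment $(\nabla J(Y'),Y-Y')\ge0$, whence (3). □

Our direction comes from the center-of-gravity method of Levin and Newman (see [13,2]). For $n=1$, Bubeck and Lee [3] already perform line searches through a center of a localization set, and line searches are known to give acceleration without smoothness constants [15]. With a known block of $d$ irregular variables, nesting an accelerated method inside a cutting-plane method costs the product of the two complexities [9]. Spectral rates for non-quadratic functions are obtained in [11] under a Lipschitz condition on the Hessian.

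The new point here is that a centroid method with a Gaussian weight and the step of [5] accelerates by itself. The cutting-plane and accelerated costs then add, and $E$ need not be known. To our knowledge, this additive bound is new even for $n=1$.

## 2. Main results

Fix an integer $K\ge1$ and put $\sigma=2R/\sqrt K$. Let $\gamma$ be the Gaussian measure of mean $Y^0$ and covariance $\sigma^2I$. Given the iterates $Y^0,\dots,Y^k$, define the open polyhedron
$$P_k=\big\{Z\ \big|\ (\nabla J_i(Y^t),Y^t-Z)>0\quad(\forall i\le n,\ \forall t\le k)\big\}.\tag{4}$$
Step $k=0,1,\dots$ of the *centroid descent algorithm* is as follows.

(i) If $k=K$ or $P_k$ is empty, stop. Otherwise compute $V^k=\gamma(P_k)^{-1}\int_{P_k}Z\,d\gamma(Z)$, and stop if $V^k\notin B_{2R}$.

(ii) Put $\omega^k=Y^k-V^k$. Let $h_k$ be the largest number in $(0,1]$ such that $(\nabla J_i(Y^k-h\omega^k),\omega^k)>0$ for all $i$ and all $h\in[0,h_k)$.

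(iii) Put $Y^{k+1}=Y^k-h_k\omega^k$.

Since $P_k$ is open and convex, it contains $V^k$. Hence $-\omega^k$ is a common descent direction, and (ii) is the step of [5], truncated at $V^k$. Every criterion decreases along every segment, and the iterates remain in $B_{2R}$. We denote the last iterate by $Y^\star$.

We use two classical inequalities.

* *Grünbaum's inequality* (see [12]): for a log-concave probability density, every closed half-space containing the centroid has probability at least $1/\mathrm e$.
* *Šidák's inequality* [17]: call a set $\{\xi\mid|(v,\xi)|\le x\}$ a slab. The standard Gaussian measure of a finite, hence also of a countable, intersection of slabs is at least the product of their measures.

**Lemma 2.1.** *For every iterate $Y^k$, $\gamma(P_k)\le(1-1/\mathrm e)^k$.*

**Proof.** For each $i$,
$$(\nabla J_i(Y^{k+1}),Y^{k+1}-V^k)=(1-h_k)(\nabla J_i(Y^{k+1}),\omega^k).$$
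By the choice of $h_k$, this vanishes for some $i$. If that gradient is zero, $P_{k+1}$ is empty. Otherwise $P_{k+1}\subset P_k$ misses a closed half-space containing $V^k$. Apply Grünbaum's inequality to the normalized restriction of $\gamma$ to $P_k$. □

The next lemma is an instance of Talagrand's chaining estimate for small balls [18]. We prove the form that we need.

**Lemma 2.2.** *There is an absolute constant $A\ge1$ with the following property. Let $\Gamma$ be a polygonal line of length $\ell$ with an endpoint at $0$. There is a countable family of slabs whose standard Gaussian measures have product at least $\mathrm e^{-A\ell}$, and on whose intersection $|(v,\xi)|\le1$ for all $v\in\Gamma$.*

**Proof.** Let $c:[0,\ell]\to\Gamma$ be the parameterization by arc length, with $c(0)=0$. For $j\in\mathbb Z$ and integers $1\le l\le2^j\ell$, take the slab
$$\big|\big(c(l2^{-j})-c((l-1)2^{-j}),\xi\big)\big|\le\tfrac16\,2^{-|j|/2}.\tag{5}$$
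Given $\tau\in[0,\ell]$, put $\tau_j=2^{-j}\lfloor2^j\tau\rfloor$. Then $\tau_j=0$ for very negative $j$, $\tau_j\to\tau$ as $j\to+\infty$, and $\tau_j-\tau_{j-1}\in\{0,2^{-j}\}$. On the intersection of the slabs, telescoping gives
$$|(c(\tau),\xi)|\le\tfrac16\sum_{j\in\mathbb Z}2^{-|j|/2}=\tfrac16(3+2\sqrt2)<1.$$

Let $\psi(x)=-\log\mathbb P(|\zeta|\le x)$, where $\zeta$ is a standard normal variable. At level $j$ there are at most $2^j\ell$ slabs, defined by vectors of norm at most $2^{-j}$. The product of all the measures is therefore at least $\mathrm e^{-A\ell}$, with
$$A=\sum_{j\in\mathbb Z}2^j\,\psi\big(\tfrac16\,2^{j-|j|/2}\big).$$
This series converges, because $\psi(x)=O(\mathrm e^{-x^2/2})$ as $x\to\infty$ and $\psi(x)=O(\log(1/x))$ as $x\to0$. Its term $j=0$ exceeds $1$. □

From now on, $C=(256A)^2$.

**Theorem 2.3.** *Let the criteria be convex and $C^1$, with $\|\nabla J_i\|\le G_i$ on $B_{2R}$. Let $E$ be any subspace, of codimension $d$, along which each $J_i$ is $(L_i,\delta_i)$-smooth. Put $m=\min(N,d+n)$ and*
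$$\varepsilon_i=\max\Big\{\frac{Cn^2L_iR^2}{K^2},\ \ K\delta_i,\ \ 16\,G_iR\,\mathrm e^{-K/(6m)}\Big\}.\tag{6}$$
*Then for every $Z\in B_R$ there is an index $i$ such that $J_i(Y^\star)-J_i(Z)\le\varepsilon_i$.*

The algorithm uses none of $E,L_i,\delta_i,G_i$. A single run thus satisfies the conclusion for all admissible choices of these data.

**Proof.** Write $Y^\star=Y^k$, with $k\le K$. Suppose that some $Z\in B_R$ satisfies $J_i(Y^k)-J_i(Z)>\varepsilon_i$ for all $i$. We shall prove that
$$\gamma(P_k)\ge\mathrm e^{-5K/12},\tag{7}$$
and that this is incompatible with every stopping test.

Put $y=\mathrm e^{-K/(6m)}$. By monotonicity and convexity,
$$16G_iRy\le\varepsilon_i<J_i(Y^0)-J_i(Z)\le G_iR.$$
Hence $G_i>0$, $\varepsilon_i>0$ and $y<1/16$. In particular $K>6m$.

Choose a subspace $F$ of dimension $m$ containing $E^\perp$ and the $n$ final gradients $\nabla J_i(Y^k)$. Let $\Pi$ be the orthogonal projection onto $F^\perp$, which is contained in $E$.

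*The projected gradients describe short lines.* Fix $i$, and for $0\le t\le k$ put
$$s_t=J_i(Y^t)-J_i(Z),\qquad a_t=\Pi\nabla J_i(Y^t).$$
Then $s_0\ge\dots\ge s_k>\varepsilon_i$ and $a_k=0$. By (3), the numbers $D_t=\|a_t-a_{t+1}\|$ satisfy $D_t^2\le2L_i(s_t-s_{t+1}+\delta_i)$. Moreover,
$$\sum_{t<k}\frac{s_t-s_{t+1}+\delta_i}{s_t^2}\le\sum_{t<k}\Big(\frac1{s_{t+1}}-\frac1{s_t}\Big)+\frac{K\delta_i}{\varepsilon_i^2}\le\frac2{\varepsilon_i}.$$
The Cauchy–Schwarz inequality gives $\sum_{t<k}D_t/s_t\le2\sqrt{KL_i/\varepsilon_i}$.

Since $\|a_{t+1}\|\le\sum_{t<u<k}D_u$, exchanging the order of summation yields
$$\sum_{t<k}\Big\|\frac{a_t}{s_t}-\frac{a_{t+1}}{s_{t+1}}\Big\|\le\sum_{t<k}\frac{D_t}{s_t}+\sum_{t<k}\|a_{t+1}\|\Big(\frac1{s_{t+1}}-\frac1{s_t}\Big)\le2\sum_{t<k}\frac{D_t}{s_t}.$$
The polygonal line $\Gamma_i$ with vertices $4\sigma a_t/s_t$ therefore ends at $0$, and its length satisfies
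$$\ell_i\le16\sigma\sqrt{KL_i/\varepsilon_i}=32R\sqrt{L_i/\varepsilon_i}\le\frac{K}{8An}.\tag{8}$$

*A symmetric set around $Z$ survives all the cuts.* Let $f_1,\dots,f_m$ be an orthonormal basis of $F$. Let $S$ be the intersection of the slabs given by Lemma 2.2 for $\Gamma_1,\dots,\Gamma_n$ and of the $m$ slabs $|(f_l,\xi)|\le2y$. Each of the latter has standard Gaussian measure at least $y$, since $2y<1/8$. By Šidák's inequality and (8), a standard Gaussian vector $\xi$ satisfies
$$\mathbb P(\xi\in S)\ge y^m\exp\Big(-A\sum_i\ell_i\Big)\ge\mathrm e^{-K/6-K/8}.$$

For $\xi\in S$ and all $i,t$, split the gradient along $F^\perp$ and $F$:
$$|(\nabla J_i(Y^t),\sigma\xi)|\le\frac{s_t}4+2y\sigma\sqrt m\,G_i\le\frac{s_t}4+4G_iRy\le\frac{s_t}2.\tag{9}$$
By convexity, $(\nabla J_i(Y^t),Y^t-Z)\ge s_t$. Hence $Z+\sigma S\subset P_k$.

Put $z=(Z-Y^0)/\sigma$, so that $\|z\|^2\le K/4$. As $S=-S$,
$$\gamma(Z+\sigma S)=\mathrm e^{-\|z\|^2/2}\,\mathbb E\big[\mathbf 1_S(\xi)\cosh(z,\xi)\big]\ge\mathrm e^{-K/8}\,\mathbb P(\xi\in S).$$
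This proves (7).

*No stopping test can hold.* By (7), $P_k$ is not empty. Let $V$ be its centroid and $v=(V-Y^0)/\sigma$. Jensen's inequality, conditionally on $Y^0+\sigma\xi\in P_k$, gives
$$\mathrm e^{\|v\|^2}\le\frac{\mathbb E\,\mathrm e^{(v,\xi)}}{\gamma(P_k)}=\frac{\mathrm e^{\|v\|^2/2}}{\gamma(P_k)}.$$
Thus $\|v\|^2\le5K/6$, and $V\in B_{2R}$. The only remaining possibility is $k=K$. Then (7) contradicts Lemma 2.1, because $1-1/\mathrm e<0.64<\mathrm e^{-5/12}$. □

**Corollary 2.4.** *Let the criteria be convex and $C^1$, with gradients bounded by $G$ on $B_{2R}$. Let $0<\varepsilon\le GR$ and $\Lambda=\log(16GR/\varepsilon)$. There is an absolute constant $C'$ such that $Y^\star$ is $\varepsilon$-optimal in each of the following cases.*

(i) *No further assumption is made, and $K\ge6N\Lambda$.*

(ii) *For some $\nu\in[0,1]$ and some subspace $E$ of codimension $d$, with orthogonal projection $\Pi_E$, one has $\|\Pi_E(\nabla J_i(Y+e)-\nabla J_i(Y))\|\le M\|e\|^\nu$ for all $i$, $Y$ and $e\in E$, and*
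$$K\ge6(d+n)\Lambda+C'\Big(\frac{M(nR)^{1+\nu}}{\varepsilon}\Big)^{2/(1+3\nu)}.\tag{10}$$

(iii) *One has $J_i(Y+e)\le J_i(Y)+(\nabla J_i(Y),e)+\frac12(He,e)$ for all $i,Y,e$, where $H$ is a symmetric matrix whose eigenvalues, in decreasing order, satisfy $0\le\lambda_j\le Lj^{-\alpha}$ for some $\alpha\ge0$, and*
$$K\ge6n\Lambda+C'\Big(\frac{n^2LR^2\Lambda^\alpha}{\varepsilon}\Big)^{1/(2+\alpha)}.\tag{11}$$

**Proof.** The last term of (6) is at most $\varepsilon$ when $K\ge6m\Lambda$. Taking $E=\{0\}$ gives (i).

In case (ii), the first-order remainder along $E$ is at most
$$M\|e\|^{1+\nu}\le M\tau^{\nu-1}\|e\|^2+M\tau^{1+\nu}\qquad(\forall\tau>0).$$
So (1) holds with $L=2M\tau^{\nu-1}$ and $\delta=M\tau^{1+\nu}$. For $\tau=nRK^{-3/2}$, the first two terms of (6) are at most $2CM(nR)^{1+\nu}K^{-(1+3\nu)/2}$.

In case (iii), put $X=n^2LR^2/\varepsilon$ and $d=\lfloor(X/\Lambda^2)^{1/(2+\alpha)}\rfloor$. Let $E$ be spanned by the eigenvectors of index greater than $d$, with $E=\{0\}$ if $d\ge N$. The criteria are $(L(d+1)^{-\alpha},0)$-smooth along $E$. It suffices that $K\ge6(d+n)\Lambda$ and $K\ge\sqrt{CX(d+1)^{-\alpha}}$. Both $d\Lambda$ and $\sqrt{X(d+1)^{-\alpha}}$ are at most $(X\Lambda^\alpha)^{1/(2+\alpha)}$. □

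Case (iii) always applies with $\alpha=1$ and $L=\operatorname{tr}H$. A bound on the trace therefore gives a dimension-free count of order $\varepsilon^{-1/3}$, up to a logarithm, in place of the accelerated order $\varepsilon^{-1/2}$. Averaged logistic losses with bounded feature vectors are an example.

We turn to lower bounds. Those of [13,10] concern point evaluations, so we adapt their constructions to line searches.

A *deterministic line-search method* for one criterion $J$ submits closed intervals of lines $I_0=\{Y^0\},I_1,\dots,I_K$, which may be unbounded or reduced to a point. For each, it is told the minimizers of $J$ on the interval and the germ of $J$ at these points. Each interval depends only on the previous answers, and the output is a point of $I_K$. When $J_1=\dots=J_n=J$, both MGDA and centroid descent are of this form, so the following bounds apply for every $n$.

**Theorem 2.5.** *Fix a deterministic line-search method and $M,G,R>0$.*

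(i) *Let $\nu\in[0,1]$ and $N\ge3K+3$. There are $Z\in B_R$ and a convex $C^1$ function $J$, whose gradient is bounded by $MR^\nu$ and is $\nu$-Hölder with constant $M$, such that*
$$\inf_{I_K}J-J(Z)\ge\frac{MR^{1+\nu}}{16\,(K+1)^{(1+3\nu)/2}}.$$

(ii) *Let $2\le d\le N$. There are $Z\in B_R$ and a convex $C^1$ function $J$ of the first $d$ coordinates, with $\|\nabla J\|\le G$ on $B_{2R}$, such that*
$$\inf_{I_K}J-J(Z)\ge\frac{GR}{8\sqrt d}\,\mathrm e^{-13K/d}.$$

*Consequently, for fixed $n$, the order of* (10) *is optimal among such methods when $d\ge2$, $G\ge MR^\nu$, $\varepsilon\le GR/(64d)$ and $N$ is large enough.*

**Proof.** Take $Y^0=0$. For a convex $1$-Lipschitz function $f$, let
$$f_\rho(x)=\min_u\Big\{f(u)+\frac{\|u-x\|^2}{2\rho}\Big\}$$
be its Moreau envelope. It is convex, and $f-\rho/2\le f_\rho\le f$. Its gradient has norm at most $1$ and is $1/\rho$-Lipschitz. The minimizing $u$ lies within distance $\rho$ of $x$.

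(i) Put $\beta=\frac12(K+1)^{-3/2}$ and $\rho=\beta/4$. When $I_k$ is submitted, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points of $I_0,\dots,I_k$. Answer according to $f^k_\rho$, where
$$f^k(x)=\max_{t\le k}\big[(e_t,x)-t\beta\big].$$
On $I_k$ the piece of index $t\ge k$ equals $-t\beta$. Hence $f^K=f^k$ within distance $\beta/2$ of $I_k$, and all the answers are correct for $J=f^K_\rho$.

We have $J\ge-(K+1)\beta$ on $I_K$. At the unit vector $Z=-(K+1)^{-1/2}\sum_te_t$, we have $J(Z)\le-(K+1)^{-1/2}$. The difference is at least $\frac12(K+1)^{-1/2}$. The Hölder constant of $\nabla J$ is at most $2^{1-\nu}\rho^{-\nu}\le8(K+1)^{3\nu/2}$. Rescaling the variable and the values gives (i).

(ii) We project the intervals onto $\mathbb R^d$ and work there. Group the queries into $T=\lceil(K+1)/q\rceil$ rounds of $q=\lfloor d/2\rfloor$ queries, the last round being possibly shorter. For rounds $r=0,\dots,T-1$, put
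$$\theta_r=8^{-r},\qquad b_0=0,\qquad b_{r+1}=b_r-\theta_r^2/2.$$
Let $\theta=\theta_{T-1}$, $\beta=\theta^2/(16q)$ and $\eta=\theta^2/(16d)$. Choose $\rho>0$ with $\sqrt{\rho/(2\eta)}+\rho<\beta/2$.

We select pieces progressively. Let $f^k$ be the maximum of those selected once query $k$ has been treated. The answer to that query is given according to $f^k_\rho+\eta\|x\|^2$.

*Selection.* Round $r$ has a center $c_r$, with $c_0=0$. At its start we select the piece $b_r+\theta_r(\|x-c_r\|_\infty-2\theta_r)$ and declare all coordinates unused. At its $p$-th query ($1\le p\le q$), the *candidates* are the affine functions
$$b_r+\theta_r\Big(\pm(x-c_r)_j-\frac{p\,\theta_r}{16q}\Big)\qquad(j\text{ unused}).$$
Let $\Phi$ be the maximum of the selected pieces and the candidates. Let $x^*$ minimize $\Phi+\eta\|x\|^2$ on the interval. Its optimality is certified by a subgradient $v$ of $\Phi$ along the line, and $v$ lies between the slopes of two affine pieces active at $x^*$.

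Suppose these two pieces are the two candidates of one coordinate. Then all unused coordinates of $x^*-c_r$ vanish, and all candidates are active. Keep the piece whose slope has the sign of $v$, and replace the other by a candidate of another unused coordinate whose slope is zero or of the opposite sign. The two slopes still enclose $v$.

Now select those of the two pieces that are candidates, and mark their coordinates as used. At least two coordinates are unused before each query, so the procedure is well defined. By construction, $f^k(x^*)=\Phi(x^*)$, and $x^*$ minimizes $f^k+\eta\|x\|^2$ on the interval.

At the end of the round put $c_{r+1}=c_r-\theta_rw$, where $w_j$ is the sign selected for coordinate $j$, or $0$ if there is none.

*Consistency.* Pieces selected later in the same round are at most $\Phi-\beta$. The pieces of any round $r$ are at most $U_r(x)=b_r+\theta_r\|x-c_r\|_\infty$. With $t=\|x-c_r\|_\infty$,
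$$U_{r+1}(x)\le b_r+\frac{\theta_rt}8-\frac{48}{128}\theta_r^2\le U_r(x).$$
On the other hand, averaging with weights $7/8$ and $1/8$,
$$\Phi(x)\ge b_r+\theta_r\max\Big(-\frac{\theta_r}{16},\,t-2\theta_r\Big)\ge b_r+\frac{\theta_rt}8-\frac{39}{128}\theta_r^2.$$
So the pieces of later rounds are also at most $\Phi-\beta$. Hence $f^K=f^k$ within distance $\beta/2$ of $x^*$.

By strong convexity, the minimizer of $f^k_\rho+\eta\|x\|^2$ on the interval is within $\sqrt{\rho/(2\eta)}$ of $x^*$. By the choice of $\rho$, we have $f^K_\rho=f^k_\rho$ near that minimizer. All the answers are therefore correct for $J=f^K_\rho+\eta\|x\|^2$.

*The error.* Let $Z=c_T$. Since $\|Z-c_{r+1}\|_\infty\le\theta_r/7$, every selected piece of round $r$ is at most $b_r-6\theta_r^2/7$ at $Z$. This bound increases with $r$. Since also $\|Z\|^2\le2d$,
$$J(Z)\le b_{T-1}-\frac67\theta^2+\frac{\theta^2}8,\qquad\inf_{I_K}J\ge b_{T-1}-\frac{\theta^2}{16}-\frac\rho2.$$
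The difference is at least $\theta^2/2$. As $T-1\le K/q\le3K/d$, we have $\theta^2\ge\mathrm e^{-13K/d}$. This proves (ii) for $R=2\sqrt d$ and $G=2$, and rescaling gives the general case.

Finally, under the stated restrictions both functions satisfy the hypotheses of Corollary 2.4(ii). By (ii), accuracy $\varepsilon$ requires $K\ge\frac d{26}\log(GR/\varepsilon)$. By (i), it requires $K+1\ge(MR^{1+\nu}/(16\varepsilon))^{2/(1+3\nu)}$. □

**Remark 1.** The iterates do not change if each $J_i$ is replaced by $\varphi_i\circ J_i$, with $\varphi_i$ of class $C^1$ and $\varphi_i'>0$. Theorem 2.3 thus holds simultaneously for all rescalings that make the criteria convex. This covers the Fonseca test case of [5], whose front is nonconvex.

The direction is still built from multiple gradients. Applying the divergence theorem to the Gaussian density on $P_k$ gives
$$\omega^k=Y^k-Y^0+\sum_{t\le k}\sum_{i\le n}\alpha_{t,i}\frac{\nabla J_i(Y^t)}{\|\nabla J_i(Y^t)\|}.$$
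Here $\alpha_{t,i}\ge0$ is $\sigma^2/\gamma(P_k)$ times the Gaussian area of the corresponding facet, each facet being counted once. These weights replace the scales $S_i$.

**Remark 2.** The line search need not be exact. Let $\eta=\min_i\varepsilon_i/(KG_i)$, with $G_i>0$. Unless $h=1$ is admissible, bisection gives two points of $[Y^k,V^k]$ at distance at most $\eta$. At the first, all the slopes in (ii) are positive, and we take it as $Y^{k+1}$. At the second, $X$, the slope of some $J_j$ is nonpositive, and we add the inequality $(\nabla J_j(X),X-Z)>0$ to (4). This cut excludes $V^k$, so Lemma 2.1 remains true.

In the proof of Theorem 2.3, let $\Gamma_j$ make a detour from its vertex of index $t=k+1$ to $4\sigma\Pi\nabla J_j(X)/s_t$ and back. By (2),
$$\|\Pi\nabla J_j(X)-a_t\|^2\le2L_j(2G_j\eta+\delta_j)\le6L_j\varepsilon_j/K.$$
The detours add at most $40R\sqrt{L_j/\varepsilon_j}$ to the length in (8). Then (9) also holds for $\nabla J_j(X)$, while $(\nabla J_j(X),X-Z)\ge s_t-\varepsilon_j/K>s_t/2$. The theorem therefore holds with $9C$ in place of $C$, using $O(\log(2+R/\eta))$ evaluations of the gradients per step.

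**Remark 3.** Suppose that each $J_i$ is $\mu_i$-strongly convex, that $\delta_i=0$, and that $B_R$ contains all points at which no criterion exceeds its value at $Y^0$. If $J_i(Z')\le J_i(Y^\star)$ for all $i$, Theorem 2.3 at the midpoint of $Z'$ and $Y^\star$ gives $\|Z'-Y^\star\|^2\le8\max_i\varepsilon_i/\mu_i$. After
$$O\Big(n\max_i\sqrt{L_i/\mu_i}+m\log\Big(2+\max_i\frac{G_i}{\mu_iR}\Big)\Big)$$
steps, one may thus restart from $Y^\star$ with radius $R/2$. The nested sets of dominating points shrink to a single point. The restarted iteration converges to this point, which is Pareto-optimal.

**Remark 4.** Our bounds count steps and gradient evaluations. A centroid is much more expensive to compute than a minimum-norm element, but it requires no evaluation of the criteria, and it lies in $Y^0$ plus the span of the known gradients.

It may also be approximated by sampling, as in [2,12]. Any point of $P_k$ within $1/50$ of $V^k$, in the norm given by the inverse covariance of $\gamma$ conditioned on $P_k$, can serve as the target. Indeed, a log-concave density of variance $1$ on the line is at most $1$ [12], so the factor in Lemma 2.1 becomes $1-1/\mathrm e+1/50<\mathrm e^{-5/12}$. The conditioned covariance is at most $\sigma^2I$ by the Brascamp–Lieb inequality, so under (7) the target stays in $B_{2R}$.

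Three limitations remain. The constants are not optimized, and we do not claim that the dependence on $n$ is optimal. Without strong convexity, the guarantee concerns weak Pareto-optimality. Finally, the results remove the influence of the scales on the speed of descent, but they do not say which point of the front is reached.
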